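# The price of decentralization in dynamic speed scaling on a known network

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study $N$ speed-scalable clusters in a network where work and information travel with the same latencies. Divisible work arrives adversarially, bandwidth is unlimited, power grows as the $\alpha$-th power of an uncapped speed, and the objective is energy cost plus total delay. The network is known in advance, but the demand is not. When cluster efficiencies differ by at most a polynomial factor in $N$, we give a deterministic distributed algorithm with competitive ratio $O(\sqrt{\log N}\,(\log\log N)^7)$ on every network. We also prove a lower bound of $\Omega(\sqrt{\log N}/\log\log N)$, valid for randomized algorithms and identical clusters. The main tool is a choice of link weights under which diffusion imitates every one-hop reallocation. The weights come from a fixed-point theorem, and we do not give an efficient way to compute them.

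## I. Introduction

A cloud service can save energy by moving demand from clusters that run fast to clusters that run slowly or buy cheaper power. Stanojevic and Shorten [1] proposed to do this without a controller. In their algorithm, Implicit Distributed Coordination (IDC), neighbors exchange load in proportion to the difference of their marginal costs. They proved convergence for fixed data. They also argued that the real problem is online, and left communication delays and the location of requests for future work.

These issues have a common cause: a cluster must act before it learns what has happened far away. In this paper we determine, up to factors polynomial in $\log\log N$, how much that ignorance costs.

### A. Problem formulation

The clusters $V=\{1,\dots,N\}$ form a connected network with positive integer link latencies and shortest-path metric $d$. Time is slotted. Work or messages sent from $i$ in slot $t$ are available at $j$ in slot $t+d(i,j)$. Bandwidth and local computation are unlimited.

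In each slot an adversary releases divisible work at the clusters, with finite total. Cluster $i$ can process any amount $s\ge0$ in a slot, at energy cost
$$f_i(s)=c_i(s/c_i)^\alpha ,$$
where $\alpha>1$ is fixed. For $n_i$ processors and energy price $\nu_i$, the efficiency is $c_i=n_i\nu_i^{-1/(\alpha-1)}$. Each unit of work also pays $1$ for every slot from its release to its processing, both included.

A *distributed algorithm* knows the network and the $c_i$, but learns of remote releases only through messages. It is *$\rho$-competitive* if its (expected) cost on every input is at most $\rho$ times that of every offline schedule. We write
$$L=\max\{L_0,\ \ln(Nc_{\max}/c_{\min})\},\qquad \lambda=\ln L,$$
where $L_0$ is a large absolute constant.

*Comment 1:* This model omits the idle power and the speed cap of [1]. Section IV treats the static problem with capacities and general convex costs.

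### B. Our contributions

- Every network has an $O_\alpha(\sqrt L\,\lambda^7)$-competitive deterministic distributed algorithm (Theorem 2).
- On some networks of identical clusters, every distributed algorithm has ratio $\Omega_\alpha(\sqrt{\log N}/\log\log N)$ (Theorem 3).
- Every graph with node capacities has link weights for which diffusion forgets any one-hop reallocation in $O(\log N)$ steps, in relative entropy per unit of capacity (Theorem 1).
- For Lipschitz convex costs known only locally, a variant of IDC with these weights matches the best one-hop reallocation up to a normalized error $O(\sqrt{\log N}/k)$ in $O(k)$ rounds (Theorem 4).

The upper bounds do not involve the degrees, the diameter or a spectral gap.

### C. Related work

Speed scaling on heterogeneous processors [4] and on networks of servers [5] has been studied without latency of information. Awerbuch, Kutten and Peleg [2] introduced competitive distributed job scheduling and obtained polylogarithmic ratios for fixed speeds. Alon et al. [3] proved an $\Omega(\log N/\log\log N)$ lower bound for the *maximum* delay. Theorem 2 shows that total delay plus energy lies polynomially below that barrier.

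The static core of our problem is a capacitated matching. Constant-factor load balancing is known in polylogarithmically many rounds [6]. For constant-factor matching, the best bound in terms of $N$ that we know is $O(\log N/(\log\log N)^2)$ rounds [7], and the classical lower bound is $\Omega(\sqrt{\log N/\log\log N})$ [8]. We reach exponent $1/2$ by using two freedoms that those papers do not have: work may be relayed, and the network is known, as in the supported model [17].

Xiao and Boyd [9] optimize the weights of IDC-type algorithms for a spectral rate. Our entropy identity is the classical one for random walks [10], [11]. The closest relative of Theorem 1 is the $2\ln N$ localization bound for electrical flows [12], which is used in [13] to choose resistances for oblivious routing. We also use Chebyshev approximation [14], the primal-dual method of [15], multiplicative weights, and the doubling of offers familiar from distributed matching. The square-root effect in Theorem 3 is akin to Raz's example on products of cycles [16].

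## II. Choosing the link weights

In this section $G$ is any graph on $V$, and a round is one exchange between neighbors. We write $i\sim j$ if $i=j$ or $i,j$ are adjacent. Operations on vectors are coordinatewise, $|a|=\sum_i a_i$ for $a\geq 0$, and $\mathrm{KL}(u\|v)=\sum_i u_i\ln(u_i/v_i)$.

Let $P_j\ge0$ be capacities with total $P>0$. A *plan* is a matrix $\pi\ge0$, supported on pairs $i\sim j$, with $\sum_i\pi_{ij}\le P_j$. Fix $0<\delta\le P/N^2$. A plan $\sigma$ defines symmetric weights
$$w_{ij}=\sigma_{ij}+\sigma_{ji}+\delta\quad(i\sim j,\ i\ne j),\qquad w_{jj}=P_j+\delta. \tag{1}$$
Put $m_i=\sum_jw_{ij}$ and $Q_{ij}=w_{ij}/m_j$. Then $m_i\ge P_i$, $|m|\le4P$ and $Qm=m$. The update $a\leftarrow Qa$ is IDC with weights $w$ and costs $D_i^2/(2m_i)$.

We use the norms $\|u\|_*^2=\sum u_i^2/m_i$ and $\|h\|^2=\sum m_ih_i^2$. The matrix $Q$ is a self-adjoint contraction for the first, and $Q^T$ for the second. Let
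$$p^i_t=Q^te_i,\qquad \Gamma_{ij}=\sum_{t\ge0}\mathrm{KL}(p_t^i\|p_{t+1}^j).$$

**Theorem 1:** There is a plan $\sigma$ whose weights satisfy
$$\sum_jP_j\max_{i\sim j}\Gamma_{ij}\le4P\ln N .$$

*Proof:* Let $\Gamma^{(n)}$ be the sum over $t<n$, and let $H$ denote Shannon entropy. Since $p^j_{t+1}=\sum_iQ_{ij}p^i_t$,
$$\sum_{i,j}w_{ij}\mathrm{KL}(p_t^i\|p^j_{t+1})=\sum_jm_jH(p^j_{t+1})-\sum_im_iH(p^i_t).$$
Telescoping gives $\sum w_{ij}\Gamma^{(n)}_{ij}\le4P\ln N$ for every $\sigma$.

For $i\sim j$ we have $p^j_{t+1}\ge\frac{\delta}{4P}p^i_t$, so $\Gamma^{(n)}$ is continuous in $\sigma$. The plans form a compact convex set. By Brouwer's theorem, some $\sigma$ equals the Euclidean projection of $\sigma+\Gamma^{(n)}(\sigma)$ onto that set. For this $\sigma$ and every plan $\pi$,
$$\sum\pi_{ij}\Gamma^{(n)}_{ij}\le\sum\sigma_{ij}\Gamma^{(n)}_{ij}\le\sum w_{ij}\Gamma^{(n)}_{ij}\le4P\ln N .$$
Maximizing over $\pi$ gives the claim for $\Gamma^{(n)}$. A limit point of these fixed points satisfies it for every $n$, hence for $\Gamma$. ■

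If a plan $\pi$ has row sums $a$ and column sums $y$, the log-sum inequality gives
$$\sum_{t\ge0}\mathrm{KL}(Q^ta\|Q^{t+1}y)\le\sum\pi_{ij}\Gamma_{ij}. \tag{2}$$
The terms on the left are nonincreasing in $t$ by data processing. Also $Q^{t+1}y\le m$.

Our algorithms first compute flows and then turn them into shipments. A flow $F$ is an antisymmetric function on the edges. Its divergence is $(\operatorname{div}F)_i=\sum_jF_{ij}$, and $\|F\|_1$ counts each edge once.

**Lemma 1:** Let $a,z\ge0$, let $F$ be a flow, and put $r=a-\operatorname{div}F-z$. In $O(k)$ rounds the nodes can move load from $a$, along walks of at most $k$ edges, to a vector $x$ such that each $x_i$ lies between $a_i$ and $z_i$, and
$$\|x-z\|_1\le\|r\|_1+2\|F\|_1/k .$$

*Proof:* Put $u=a-z$, $b=\operatorname{div}F$ and
$$T_i=b_i^++\sum_jF_{ji}^+=b_i^-+\sum_jF_{ij}^+.$$
Start particles of mass $b_i^+$ at each $i$. A particle at $i$ stops with probability $b_i^-/T_i$ and moves to $j$ with probability $F^+_{ij}/T_i$. By induction on time, the total mass of visits to $i$ is at most $T_i$. Hence at most $b_i^-$ stops at $i$, and at most $\|F\|_1/k$ makes more than $k$ moves.

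Discard the latter particles. Thin the others by $\min(1,u_i^+/b_i^+)$ at their origin $i$ and by $\min(1,u_j^-/b_j^-)$ at their destination $j$. Ship the survivors. Node $i$ sends at most $u_i^+$ and receives at most $u_i^-$. The shipped mass satisfies
$$\mu\ge\tfrac12\|b\|_1-|(b^+-u^+)^+|-|(b^--u^-)^+|-\|F\|_1/k .$$
Therefore $\|x-z\|_1=\|u\|_1-2\mu\le\|u-b\|_1+2\|F\|_1/k$.

A backward recursion of $k$ rounds computes the survival probabilities, and a forward recursion ships the survivors. ■

## III. Speed scaling across distributed clusters

The *deficiency* of a load vector $a\geq0$ is
$$\operatorname{def}(a)=\min_\pi\sum_i\Big(a_i-\sum_j\pi_{ij}\Big)^+,$$
where $\pi$ ranges over plans. It is the amount that an omniscient controller cannot place in one hop, and it is nondecreasing in $a$.

**Proposition 1:** Let $G$ and positive capacities $P_j$ be known in advance, with $\ln(NP_{\max}/P_{\min})\le L$. There is a deterministic procedure of $k=O(\sqrt L\,\lambda^7)$ rounds that, for every $a\ge0$, places at most $O(\lambda^2)P_j$ load at each node $j$. The unplaced load ends at its origin and has total mass at most $2\operatorname{def}(a)+|a|/4$.

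*Proof:* See Appendix. ■

### A. The algorithm and its analysis

The algorithm applies Proposition 1 at every time scale.

```
for every level l = 0,1,2,... (R = 2^l) and window [qR,(q+1)R)
    batch    <- work released in the window, not placed at lower levels
    graph    <- pairs with d(i,j) <= R     (one round takes R slots)
    capacity <- P_j = 2 R c_j R^(1/(alpha-1))
    at time (q+1)R + kR, run Proposition 1 on the batch
    process the placed work evenly over the following R slots
```
Fig. 1. Pseudo-code of the online algorithm.

A run ends at time $(q+1)R+2kR$. So both runs of the previous level that feed a batch have ended when its own run starts.

**Theorem 2:** On every network, the algorithm of Figure 1 is $O_\alpha(\sqrt L\,\lambda^7)$-competitive.

*Proof:* A unit placed at level $\ell$ has delay at most $(2k+2)2^\ell$.

Batches of one level are processed in disjoint time intervals. Hence the speed $z_\ell$ that cluster $j$ devotes to level $\ell$ in a slot is $O(\lambda^2c_j2^{\ell/(\alpha-1)})$. The partial sum $Z_\ell=z_0+\dots+z_\ell$ obeys the same bound, with a constant depending on $\alpha$. By convexity,
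$$f_j\Big(\sum_\ell z_\ell\Big)\le\sum_\ell z_\ell f_j'(Z_\ell)=O_\alpha(\lambda^{2\alpha-2})\sum_\ell2^\ell z_\ell .$$
Let $U_\ell$ be the total work that enters level $\ell$. Since $\lambda^{2\alpha-2}=O_\alpha(\sqrt L)$, the total cost is $O_\alpha(\sqrt L\lambda^7)\sum_\ell2^\ell U_\ell$.

Now fix an offline schedule of finite cost $C^*$. Charge each unit its delay plus $f_j(s)/s$, where $j$ processes it at speed $s$. The charges are at least $1$ and total $C^*$. If $\mu_\ell$ is the mass charged more than $2^\ell$, then
$$U_0\le C^*,\qquad \sum_\ell2^\ell\mu_\ell\le2C^* .$$

Consider the units of one level-$\ell$ window that are charged at most $R$. They are processed within distance $R$, during a period of $2R$ slots, at speeds at most $c_jR^{1/(\alpha-1)}$. They therefore form a plan. By Proposition 1 and monotonicity of the deficiency,
$$U_{\ell+1}\le2\mu_\ell+U_\ell/4 .$$
Every partial sum $S$ of $\sum_\ell2^\ell U_\ell$ thus satisfies $S\le9C^*+S/2$. So the series is at most $18C^*$, and in particular $U_\ell\to0$. ■

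*Comment 2:* An online controller that sees every release at once can replace Proposition 1 by an optimal plan and one round of shipping. The same proof then gives ratio $O_\alpha(1)$. The loss in the next theorem is therefore caused by decentralization.

### B. A lower bound

**Theorem 3:** For every large $N$ there is a network with all $c_i=1$ on which every distributed algorithm, even a randomized one, has ratio $\Omega_\alpha(\sqrt{\log N}/\log\log N)$.

*Proof:* For an integer $k\geq1$ put
$$n=8(k+1),\qquad \varepsilon=\tfrac14k^{-\alpha/(\alpha-1)},\qquad r=\lceil32n^2\ln(1/\varepsilon)\rceil .$$
Take the largest $k$ with $N':=n^r\le N$. Then $k=\Omega_\alpha(\sqrt{\log N}/\log\log N)$. The network is $\mathbb Z_n^r$, with unit links between points at $\ell_\infty$ distance $1$. Any remaining nodes receive no work and are attached by links of latency $k+1$.

Let $h$ be $1$ on $\{0,\dots,n/2-1\}$ and $-1$ on the rest of $\mathbb Z_n$. Choose $s\in\mathbb Z_n^r$ uniformly, and release in slot $0$ the work
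$$a(x)=\prod_{i=1}^r\big(1+h(x_i-s_i)/n\big).$$
In one dimension, moving the amount $\frac1n\sum_{z'\le z}h(z')\in[0,\frac12]$ from $z$ to $z+1$ makes the density $1+h/n$ uniform. The product of these transports gives every torus node one unit in one hop. So the offline cost is at most $3N'$.

Define $\psi(z)=h(z)$ if $h$ is constant on $[z-k-1,z+k+1]$, and $\psi(z)=0$ otherwise. Each value $\pm1$ is taken $n/4$ times. Let
$$B=\Big\{x:\sum_i\psi(x_i-s_i)>\frac{r}{4n}\Big\}.$$
The summands are independent with mean $0$ under the uniform measure. They are independent with mean $1/(2n)$ under $a/N'$. By Hoeffding's inequality, $B$ has at most $\varepsilon N'$ nodes and $a(B)\ge(1-\varepsilon)N'$.

Fix the algorithm's random bits. We claim that the expected net flow out of $B$ over torus links, during the first $k$ slots, is zero. Fix a node $x$ and condition on the windows $(h(x_i-s_i+t))_{|t|\le k}$ for all $i$. They determine everything that $x$ sends in these slots, and the coordinates of $s$ remain independent. There are two cases.

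- If window $i$ is not constant, then $\psi(x_i-s_i+e)=0$ for all $e\in\{-1,0,1\}$.
- If it is constant, then $x_i-s_i$ is uniform on an interval that extends one point beyond each end of a component of the support of $\psi$.

In both cases the law of $\psi(x_i-s_i+e)$ does not depend on $e$. So every neighbor of $x$ has the same conditional probability of lying in $B$ as $x$ has. This proves the claim.

Let $Y$ be the work processed in $B$ during the first $k$ slots. If $\mathbb EY\le N'/2$, then an expected amount of at least $N'/4$ waits $k$ slots. Otherwise Jensen's inequality, over at most $k\varepsilon N'$ node-slots, gives expected energy at least
$$\tfrac12N'(2k\varepsilon)^{1-\alpha}\ge kN'/2 .$$
In either case the expected cost is at least $kN'/4$. Averaging over the random bits, some $s$ forces ratio at least $k/12$. ■

## IV. General convex costs

We return to the static problem of [1]. The graph $G$, with $N\ge2$, and the capacities $P_i>0$ are known. Only cluster $i$ knows its load $a_i\in[0,P_i]$ and its convex cost $f_i$ on $[0,P_i]$. All costs are $\Lambda$-Lipschitz for a known $\Lambda$. Write $f(y)=\sum f_i(y_i)$.

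**Theorem 4:** In $O(k)$ rounds, with $O(1)$ numbers per message, the clusters can reach a feasible allocation $D$ with $|D|=|a|$ and
$$f(D)\le f(y)+61\,\Lambda P\sqrt{\ln N}/k$$
for every feasible $y$ that can be reached from $a$ by moving each unit at most one hop.

*Proof:* Use the weights of Theorem 1, and let $\|F\|_w^2=\sum_{\rm edges} F_{ij}^2/w_{ij}$.

*A comparison flow.* Put $u=a-Qy$. Both $Q^ta$ and $Q^{t+1}y$ are at most $m$. The inequality $x\ln(x/x')-x+x'\ge(x-x')^2/(2\max(x,x'))$ and (2) give
$$\sum_t\|Q^tu\|_*^2\le8P\ln N.$$
Since $1/(1-\beta)\le2/(1-\beta^2)$ for $|\beta|<1$, the spectral theorem gives $\langle u,(I-Q)^{-1}u\rangle_*\le16P\ln N$. This quantity is the energy $\|\cdot\|_w^2$ of the electrical flow with divergence $u$. The flow with potential $y/m$ has divergence $y-Qy$ and energy at most $P$. Their difference $F^*$ satisfies
$$y=a-\operatorname{div}F^*,\qquad\|F^*\|_w\le6\sqrt{P\ln N},\qquad\|F^*\|_1\le\sqrt{2P}\,\|F^*\|_w .$$

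*The iteration.* Put $\tau=\sqrt{\ln N}/\Lambda$ and $\theta=2\Lambda/k$. Starting from $F=0$ and $q=0$, repeat the following $k$ times, where primes denote new values.

1. Let $F'_{ij}$ be $F_{ij}+\tau w_{ij}(q_i-q_j)$, soft-thresholded by $\tau\theta w_{ij}$.
2. Let $x=a-\operatorname{div}(2F'-F)$.
3. Let $z_i'$ minimize $f_i(z)-q_iz+(z-x_i)^2/(4\tau m_i)$ on $[0,P_i]$.
4. Let $q_i'=q_i+(x_i-z_i')/(2\tau m_i)$. This is a subgradient of $f_i$ at $z'_i$.

The quadratic form
$$\mathcal M(q,F)=2\tau\|q\|^2+\|F\|_w^2/\tau+2\langle q,\operatorname{div}F\rangle$$
is nonnegative, because $|\langle q,\operatorname{div}F\rangle|\le\sqrt2\|q\|\|F\|_w$. Put $r'=a-\operatorname{div}F'-z'$, $\zeta=(q,F)$ and $\zeta^*=(q^*,F^*)$ for any $q^*$. The optimality conditions of steps 1 and 3 add up to
$$f(z')-f(y)+\theta\|F'\|_1-\theta\|F^*\|_1+\langle q^*,r'\rangle\le\langle\zeta^*-\zeta',\zeta'-\zeta\rangle_{\mathcal M}.$$
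The right side is at most $\frac12\mathcal M(\zeta^*-\zeta)-\frac12\mathcal M(\zeta^*-\zeta')$.

Average over the iterations and take $q^*=\Lambda\operatorname{sign}\bar r$. This gives
$$f(\bar z)+\Lambda\|\bar r\|_1+\theta\|\bar F\|_1\le f(y)+\theta\|F^*\|_1+\frac{8\tau\Lambda^2P+\|F^*\|_w^2/\tau}{k}.$$
Lemma 1, applied to $a,\bar z,\bar F$, yields a feasible $D$ whose cost is at most the left side. The last two terms on the right are at most $17$ and $44$ times $\Lambda P\sqrt{\ln N}/k$. ■

## V. Implementation issues

*Comment 3:* Suppose the true prices vary adversarially between $\nu_i$ and $\rho\nu_i$. Running Figure 1 with the nominal prices multiplies the ratio of Theorem 2 by at most $\rho$. This tolerates price changes without exploiting them. Theorem 4 does exploit the current prices, and its weights do not depend on them.

*Comment 4:* Applied to the $R$-th power of $G$, Theorem 4 competes with moves of $R$ hops. Each round then takes $R$ steps.

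*Comment 5:* The weights are fixed before any demand arrives. We prove that they exist but do not bound the time needed to find them. The constants in Theorem 2 are far too large for present-day networks.

## VI. Conclusions

For divisible work on a known network with polynomially bounded efficiencies, the optimal competitive ratio of distributed speed scaling is $\sqrt{\log N}$, up to powers of $\log\log N$. The algorithm is built from the diffusion behind IDC, with suitable weights and Chebyshev acceleration. Removing the $\log\log N$ factors and computing the weights efficiently remain open.

## Appendix: Proof of Proposition 1

All constants here are absolute, and we use freely that $L$ is large. We construct a *call* of $O(\sqrt L\lambda^6)$ rounds with two properties:

- It always places at most $O(\lambda)P_i$ at node $i$.
- If $\operatorname{def}(a)\le|a|/2$, it places $\Omega(|a|/\lambda)$ in total.

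By monotonicity of the deficiency, $O(\lambda)$ successive calls on the remaining load leave at most $\max(2\operatorname{def}(a),|a|/4)$. This proves the proposition. The first property will hold by construction, so we assume $\operatorname{def}(a)\le|a|/2$ in the estimates.

**Step 1. A family of chains.** Theorem 1 is an average over nodes, whereas $a$ may involve only a few of them. We therefore prepare several sets of weights, called *chains*.

Put $n_0=\lceil3L\rceil$ and $\delta=P_{\min}/(Nn_0)^2$. Perform $n_0$ iterations. In each, partition the nodes by their number of earlier failures. For each class, apply Theorem 1 on the whole graph, with capacity $P_i/n_0$ in the class and $0$ elsewhere. A member $i$ of the class is *good* for this chain if $\max_{i'\sim i}\Gamma_{i'i}\le40L$. Otherwise it *fails*.

By Markov's inequality, at most a tenth of the capacity of each class fails. Thus $\sum_iP_i4^{\mathrm{failures}(i)}$ grows by a factor of at most $1.3$ per iteration. At the end,
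$$4^{\mathrm{failures}(i)}\le1.3^{n_0}e^L\le2^{n_0}.$$
So every node is good in at least half of the iterations. There are $K\le n_0^2$ chains, indexed by $\kappa$, and their capacities $P_i^\kappa$ sum to $P_i$.

Take a plan with row sums at most $a$ and mass at least $|a|/2$. Divide it by $n_0$, and keep the columns that are good for $\kappa$. Let $a^\kappa$ be the resulting row sums, which are used only in the analysis. Then
$$\sum_\kappa a^\kappa\le a,\qquad\sum_\kappa|a^\kappa|\ge|a|/4. \tag{3}$$

**Step 2. Parameters.** Through Step 5 we fix one chain. Let $J=O(\lambda)$ be least with $2^J\ge L\lambda^3$. Put $t_0=0$ and $A_0=e^{4L}$, and for $1\le j\le J$ put
$$t_j=2^j,\qquad\Delta_j=t_j-t_{j-1},\qquad A_j=\exp(1+L\lambda^3/t_j).$$
Put $M_j=LA_j$ for $0\le j<J$, and $M_J=1$. Note that $\Delta_j\le L^2$ and $A_J\le e^2$. Also $a\le A_0m$, since $|a|\le2\sum_iP_i\le e^{4L}\delta$.

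If $u,v\geq0$, $|u|=|v|$, $v\le m$ and $A>e$, then $|(u-Am)^+|\le\mathrm{KL}(u\|v)/(\ln A-1)$. To see this, write KL as the sum of the nonnegative terms $u_i\ln(u_i/v_i)-u_i+v_i$. For $a^\kappa$, the $t$-th term of (2) is at most $40L|a^\kappa|/t$. Hence, for $j\ge1$,
$$|(Q^{t_j}a^\kappa-A_jm)^+|\le40|a^\kappa|/\lambda^3. \tag{4}$$

For $0<\xi<1$, the monomial $x^s$ is within $\xi$ on $[-1,1]$ of a polynomial of degree at most $\lceil\sqrt{2s\ln(2/\xi)}\rceil$ [14]. In stage $j$ we use these polynomials for $s\le\Delta_j$, with $\xi_j=L^{-10}/M_{j-1}$. Our parameters give
$$\Delta_j\ln(2/\xi_j)=O(L\lambda^4). \tag{5}$$
So each polynomial in $Q$ or $Q^T$ can be applied in $O(\sqrt L\lambda^2)$ rounds. This is the source of the square root: long stages start from low densities and need little precision.

**Step 3. The forward pass.** The chain receives an *offer* $b$ with $0\le b\le a$. Put $b_0=b$. In stage $j=1,\dots,J$, let
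$$v=\frac1m\sum_{0\le s<\Delta_j}Q^sb_{j-1},$$
and let $\tilde v$ be the same sum with the approximating polynomials. The nodes compute
$$F_j(i,i')=w_{ii'}\big((\tilde v_i-1)^+-(\tilde v_{i'}-1)^+\big),\qquad x_j=b_{j-1}-\operatorname{div}F_j .$$
They reserve $g_j=\min(x_j^+,m)$ and mark the set $S_j=\{x_j>M_jm\}$. They continue with $b_j=(x_j-m)^+$ outside $S_j$ and $b_j=0$ on $S_j$. Thus $b_j\le M_jm$ and $b_J=0$. Write $X=\sum_j|g_j|$.

Let $F^\circ,x^\circ$ be the versions of $F_j,x_j$ obtained from $v$ in place of $\tilde v$. Put $\beta=|b_{j-1}|$, $u=Q^{\Delta_j}b_{j-1}$ and $(\mathcal Lv)_i=\sum_{i'}w_{ii'}(v_i-v_{i'})$. Since $\mathcal Lv=b_{j-1}-u$,
$$x^\circ=b_{j-1}-\mathcal L\big((v-1)^+\big)=u+\mathcal L\min(v,1).$$
The first expression is nonnegative where $v\le1$, and the second where $v\ge1$. Therefore
$$0\le x^\circ\le u+m,\qquad|x^\circ|=|u|=\beta. \tag{6}$$

Next, $\|\tilde v-v\|\le\Delta_j\xi_j\sqrt{M_{j-1}\beta}\le L^{-8}\sqrt\beta$, and $\sum m_iv_i=\Delta_j\beta$. The difference $e=(\tilde v-1)^+-(v-1)^+$ vanishes unless $v\ge\frac12$ or $|\tilde v-v|\ge\frac12$. Its support thus has $m$-mass at most $3L^2\beta$. By Cauchy–Schwarz,
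$$\|F_j-F^\circ\|_1\le\sum m_i|e_i|\le2L^{-7}\beta .$$
By induction on $j$ we obtain
$$|b_j|\le|x_j^+|\le2|b|,\qquad\|x_j-x^\circ\|_1\le L^{-6}|b|,\qquad m(S_j)\le2|b|/M_j. \tag{7}$$

**Step 4. Delivery.** Put $\phi=\max(v,1)$. On every edge,
$$(\phi_i-\phi_{i'})^2\le(v_i+v_{i'})(v_i-v_{i'})(\ln\phi_i-\ln\phi_{i'}).$$
Cauchy–Schwarz, together with $\mathcal Lv\le b_{j-1}$ and $1\le\phi\le\Delta_jM_{j-1}$, gives
$$\|F^\circ\|_1^2\le\Delta_j\beta\,\langle\mathcal Lv,\ln\phi\rangle\le\Delta_j\beta^2\ln(\Delta_jM_{j-1}).$$
By (5), the flow $F=\sum_jF_j$ has $\|F\|_1=O(\sqrt L\lambda^3|b|)$.

Let $z=\sum_j(x_j^+-b_j)$, so that $z\ge\sum_jg_j$. By telescoping, $b-\operatorname{div}F-z=-\sum_jx_j^-$. By (6) and (7), this vector has $\ell_1$ norm at most $JL^{-6}|b|$.

Apply Lemma 1 with walks of length $\lceil\sqrt L\lambda^5\rceil$. Each node keeps what it holds, up to $\sum_jg_j\le Jm$, and the rest returns to its origin. The amount kept is at least
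$$X-O(\lambda^{-2})|b|. \tag{8}$$

**Step 5. The backward pass.** This pass tells each source whether its load tends to meet marked nodes. Put $S_0=\emptyset$ and $h_J=\mathbf 1_{S_J}$. Define
$$h^\circ_{j-1}=\max\big(\mathbf 1_{S_{j-1}},(Q^T)^{\Delta_j}h_j\big).$$
The nodes compute $h_{j-1}$ by the same formula, using the approximating polynomial and clipping its output to $[0,1]$.

By (7), $\|h_{j-1}\|\le\sqrt{2|b|}+(1+\xi_j)\|h_j\|$. So $\|h_j\|\le L\sqrt{|b|}$ for all $j$. For $0\le y\le M_{j-1}m$ it follows that
$$|\langle y,h_{j-1}-h^\circ_{j-1}\rangle|\le\sqrt{M_{j-1}|y|}\;\xi_jL\sqrt{|b|}\le L^{-9}(|y|+|b|). \tag{9}$$

We derive two estimates. First, by (6), $u-(x^\circ-m)^+$ is nonnegative and has mass $|\min(x^\circ,m)|$. Using (7), (9) and $h_j=1$ on $S_j$,
$$\begin{aligned}\langle b_{j-1},1-h_{j-1}\rangle&\le\langle u,1-h_j\rangle+3L^{-9}|b|\\&\le\langle b_j,1-h_j\rangle+|g_j|+3L^{-6}|b| .\end{aligned}$$
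Summing over $j$,
$$\langle b,1-h_0\rangle\le X+|b|/L. \tag{10}$$

Second, let $y_0=a^\kappa$ and $y_j=\min(Q^{\Delta_j}y_{j-1},A_jm)$. Since $Q^{\Delta_j}y_{j-1}\le Q^{t_j}a^\kappa$, inequality (4) bounds the loss in each truncation. With (9),
$$\langle y_{j-1},h_{j-1}\rangle\le\langle y_j,h_j\rangle+A_{j-1}m(S_{j-1})+\frac{40|a^\kappa|}{\lambda^3}+\frac{|a^\kappa|+|b|}{L^9}.$$
Here $A_{j-1}m(S_{j-1})\le2|b|/L$ by (7). At the last stage, $\langle y_J,h_J\rangle\le e^2m(S_J)\le e^2|g_J|$. Hence
$$\langle a^\kappa,h_0\rangle\le e^2X+O(\lambda^{-2})(|a^\kappa|+|b|). \tag{11}$$

**Step 6. Sharing the load among the chains.** Put $n=\lceil\log_2K\rceil=O(\lambda)$. In phase $p=0,\dots,n$, every node $i$ that has not retired offers $2^{p-n}a_i$ to each chain that has not blocked it. All chains run Steps 3–5 in parallel. Then:

- A chain permanently *blocks* $i$ if $h_0(i)\ge\frac12$.
- Node $i$ *retires* if its offers in this phase that remain unblocked total more than $a_i/2$.

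By induction, the offers of $i$ in any one phase total at most $a_i$. Let $\hat X$ be the sum of $X$ over all phases and chains. By (10),
$$\sum_{i\text{ retired}}a_i\le4\hat X+4(n+1)|a|/L .$$
In phase $n$, a single unblocked offer causes retirement. So a node with $a_i>0$ that never retires is blocked by every chain. By (11),
$$\sum_\kappa\sum_{i\text{ not retired}}a_i^\kappa\le2e^2\hat X+O(|a|/\lambda).$$
Adding these bounds and using (3) gives $\hat X\ge|a|/80$. By (8), the amounts kept total at least $|a|/100$.

We execute all shipments scaled by $1/(n+1)$. They use no more load than is present, and they place at least $|a|/(100(n+1))$. Chain $\kappa$ leaves at most $Jm^\kappa$ at the nodes.

Finally, each node $i$ forwards the fraction $\sigma^\kappa_{ii'}/m_i^\kappa$ of its load in chain $\kappa$ to each neighbor $i'$. By (1), node $i$ then holds at most
$$J\sum_\kappa(3P_i^\kappa+N\delta)\le4JP_i .$$
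Each of the $O(\lambda)$ phases takes $O(\sqrt L\lambda^5)$ rounds, so the call has the required properties. ■
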